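\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\poor}{\operatorname{poor}}

\begin{document}

\title{Locally Repairable Codes for Every Correctable Failure Pattern:\\
Order-Optimal Locality and Bandwidth under Parallel Functional Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A locally repairable code rebuilds one lost node from $r$ others. Its distance $d$ guarantees that $d-1$ simultaneous failures can be survived, but not that they can be repaired locally. In fact, if $r$ is constant, $d$ is proportional to the length $n$, and every lost node must be restored exactly and directly from $r$ survivors, then the rate tends to zero.

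In this paper, we show that functional repair removes this obstacle, and we determine the price up to constant factors. An adversary erases up to $d-1$ nodes per round for an unlimited number of rounds, all replacement nodes download in parallel from survivors, and any $k=n-d+1$ nodes must always recover the file. For fixed $k/n\in(0,1)$, small $\epsilon$ and large $n$, any code that stores a $1-\epsilon$ fraction of the MDS file size needs locality $\Omega(\epsilon^{-1}\log(1/\epsilon))$ and a repair bandwidth of $\Omega(1/\epsilon)$ node sizes. We prove that linear codes over a large field, with helpers selected from the failure history, meet both bounds at once. Locality two already gives a positive rate. Finally, we give an explicit code from Reed--Solomon blocks whose locality is polynomial in $1/\epsilon$ and whose node size is independent of $n$.
\end{abstract}

\section{Introduction}

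An erasure code in a storage system has to keep the data recoverable when many nodes fail together, and it has to let failed nodes be replaced cheaply. The first ability is measured by the distance $d$. The second is measured by the \emph{repair bandwidth}, the number of bits that a replacement node downloads \cite{DGWWR}, and by the \emph{locality} $r$, the number of nodes that it contacts \cite{GHSY}.

For a single failure, the cost of locality is well understood. Suppose that a file of $M$ bits is stored on $n$ nodes of $\alpha$ bits each, and write $k=n-d+1$. A maximum-distance separable (MDS) code has $M=k\alpha$. Extending a bound of Gopalan \emph{et al.} \cite{GHSY} to nonlinear and vector codes, Papailiopoulos and Dimakis \cite{PD} showed that a locally repairable code (LRC) has
\[
M\le \frac{r}{r+1}(k+1)\alpha ,
\]
and they matched this up to rounding, when $(r+1)\mid n$, using an information flow-graph. Thus a storage loss of $\epsilon$ buys locality about $1/\epsilon$.

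The two guarantees of such a code concern different events: it survives $d-1$ failures, but promises a local repair for only one. We ask for the cost of repairing locally \emph{every pattern that the distance allows}, with each replacement node reading directly from survivors.

Under exact repair this is impossible at constant locality, rate and relative distance. The requirement is the erasure version of local correctability, and the bounds of Katz and Trevisan \cite{KT} and of Tamo and Barg \cite{TB} force the rate to be $O(n^{-1/r})$. Existing designs therefore give something up. Some repair a bounded number of failures locally \cite{PKLK,RPDV}. Some repair sequentially, so that replacement nodes wait for one another \cite{SS,BKK}. Others let the locality grow with $n$ \cite{KMRS}.

Under \emph{functional} repair \cite{DGWWR}, a replacement node may store something different from what was lost. Hollmann \cite{Hol} showed that this does not raise the rate above $r/(r+1)$. Song and Yuen \cite{SY} bounded the length of codes with sequential functional repair of two or three failures. Kermarrec \emph{et al.} \cite{KSL} studied the bandwidth of simultaneous repairs and proposed combining regenerating codes with locality. Ahmad and Wang \cite{AW} showed on five nodes, one of them unavailable, that selecting helpers from the failure history can be strictly better than any stationary rule. These works do not give constant locality against a linear number of simultaneous failures.

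{\bf Our Contributions:} We determine, up to constant factors, the locality and bandwidth that this task requires near the MDS file size. We first define the codes and then state three results.

\begin{defin}
An $(n,r,d,M,\alpha,\gamma)$ \emph{all-pattern LRC} stores a file of $M$ bits on $n$ nodes of $\alpha$ bits each, and operates in rounds. In each round an arbitrary set of at most $d-1$ nodes fails. Each failed node is replaced by a \emph{newcomer}, which downloads at most $\gamma$ bits in total from at most $r$ survivors of that round, its \emph{helpers}, and stores a function of what it received. The helpers, message lengths and coding functions may depend on the failures so far, but not on the file. Initially, and after every round of every failure sequence, any $k=n-d+1$ nodes determine the file.
\end{defin}

Newcomers of the same round do not communicate, and survivors never change their content. We assume $k<n$ throughout.

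\medskip\noindent{\it 1) An information theoretic bound.} A single round already limits the file size.

\begin{theo}\label{th:bound}
Let $r\le k$, and let $j$ be an integer with $1\le j\le\min\{k,n-k\}$. Every all-pattern LRC, linear or not, satisfies
\[
M\le (k-j)\alpha+\frac{j^2}{k}\gamma .
\]
If $(n-k)\binom{k-j}{r}\ge j\binom kr$, then also $M\le(k-j)\alpha$.
\end{theo}

\noindent{\it 2) Achievability of the bound for an unlimited number of rounds.} This is our main result.

\begin{theo}\label{th:main}
Let $r$ and $h$ be positive integers with $k\ge r^3\ln n$ and $r>10^6\,(h+\ln(rn/k))$. Over any finite field with more than $2^{nh+r}$ elements, there is a linear all-pattern LRC with locality $r$, bandwidth $\gamma\le r\alpha/h$, and
\[
M\ \ge\ \Bigl(1-10^6\,\frac{h+\ln(rn/k)}{r}\Bigr)k\alpha .
\]
\end{theo}

The constant is not optimized. The two theorems combine as follows. Fix $\theta\in(0,1)$, and call a pair $(r,\bar\gamma)$ \emph{$\epsilon$-achievable} if, for all large $n$ and $k=\lceil\theta n\rceil$, some all-pattern LRC has locality $r$, bandwidth $\gamma\le\bar\gamma\alpha$, and $M\ge(1-\epsilon)k\alpha$.

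\begin{cor}\label{cor:main}
For every $\theta\in(0,1)$ and all sufficiently small $\epsilon>0$, every $\epsilon$-achievable pair has
\[
r\ge\frac{\ln(1/\epsilon)}{2\epsilon}\qquad\text{and}\qquad \bar\gamma\ge\frac1{4\epsilon}.
\]
Some $\epsilon$-achievable pair meets both bounds up to an absolute constant factor.
\end{cor}

Hence, going from one failure to $d-1=\Theta(n)$ simultaneous failures multiplies the optimal locality by only $\Theta(\log(1/\epsilon))$. We also show that $r=2$ suffices for a positive rate (Proposition~\ref{prop:two}).

\medskip\noindent{\it 3) An explicit construction with small symbols.} With larger locality, the field can be small.

\begin{theo}\label{th:explicit}
Let $0<\epsilon<1$, $\theta=k/n$ and $\Delta=\lceil 256/(\epsilon^3\theta^2)\rceil$. A linear all-pattern LRC with
\[
M\ge(1-\epsilon)k\alpha,\qquad r\le\Delta^2,\qquad \gamma\le\Delta\alpha,\qquad \alpha=\Delta\lceil\log_2\Delta\rceil
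\]
can be constructed deterministically, in time polynomial in $n$ for fixed $\Delta$.
\end{theo}

Section~\ref{sec:prelim} fixes notation and recalls why exact repair fails. Section~\ref{sec:bound} proves the bound, Section~\ref{sec:ach} proves achievability, and Section~\ref{sec:explicit} gives the explicit code.

\section{Preliminaries}\label{sec:prelim}

We take the file to be uniformly distributed. Any collection of random variables that determines it then has entropy at least $M$. We regard a newcomer as a node distinct from the one that it replaces, so each node has a single content and fails at most once. A node is \emph{live} from its creation until it fails. We write $[N]=\{1,\dots,N\}$.

We use two standard tail bounds. Let $X$ have mean $\mu$, and be either a sum of independent $[0,1]$-valued variables or the sum of a sample drawn without replacement from numbers in $[0,1]$. Then
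\begin{equation}\label{eq:tail}
\Pr\{X\le\mu/2\}\le e^{-\mu/8},\qquad \Pr\{X\ge t\}\le(e\mu/t)^t\quad(t\ge\mu).
\end{equation}
The case without replacement follows from the independent case by \cite[Theorem 4]{Hoe}.

For comparison with our results, we recall the obstruction to exact repair.

\begin{prop}[\cite{KT,TB}]
If every newcomer of an all-pattern LRC stores exactly what was lost, then $M/(n\alpha)\le(r/(n-k))^{1/r}$.
\end{prop}
\begin{proof}
Erase a node together with the helper sets found for it so far, and record its new helper set. Repeating this gives $t=\lceil(n-k)/r\rceil$ disjoint sets of size at most $r$, each of which determines the node. Order the nodes at random. The probability that none of these sets precedes the node is at most $\int_0^1(1-x^r)^t\,dx\le t^{-1/r}$. The chain rule for entropy gives $M\le n\alpha\,t^{-1/r}$.
\end{proof}

\section{A Universal Bound between File Size, Locality, and Bandwidth}\label{sec:bound}

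We exchange $j$ survivors for $j$ newcomers that learned little from them. Both steps are standard averaging arguments. The first is a cut-set bound as in \cite{DGWWR}, and the second finds a balanced independent set in a bipartite graph, as in \cite{FK}.

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Let $n-k$ nodes fail in the first round. Let $D$ be a set of $j$ survivors and $J$ a set of $j$ newcomers. The survivors outside $D$, together with $J$, are $k$ nodes, so they determine the file. Their contents are functions of the survivors outside $D$ and of the messages sent from $D$ to $J$. If these messages have $\gamma(D,J)$ bits, then
\[
M\le(k-j)\alpha+\gamma(D,J).
\]
Choose $D$ uniformly at random. For a fixed $J$, the mean of $\gamma(D,J)$ is at most $j^2\gamma/k$, which gives the first claim.

A given newcomer has no helper in $D$ with probability at least $\binom{k-j}{r}/\binom kr$. Under the stated condition, some $D$ is therefore avoided by at least $j$ newcomers. Taking $j$ of them as $J$ gives $\gamma(D,J)=0$.
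\end{proof}

\begin{proof}[Proof of the lower bounds in Corollary~\ref{cor:main}]
Let $n\to\infty$ with $j/k\to x$, where $\epsilon<x<\min\{1,(1-\theta)/\theta\}$. The first bound gives $x-\epsilon\le x^2\bar\gamma$, and the choice $x=2\epsilon$ yields $\bar\gamma\ge1/(4\epsilon)$.

Since $M>(k-j)\alpha$, the condition of the second bound must fail, so $(1-\theta)(1-x)^r\le\theta x$. Letting $x$ decrease to $\epsilon$, we obtain
\[
r\ \ge\ \frac{\ln\bigl((1-\theta)/(\theta\epsilon)\bigr)}{-\ln(1-\epsilon)}=(1-o(1))\,\frac{\ln(1/\epsilon)}{\epsilon}\qquad(\epsilon\to0).\qedhere
\]
\end{proof}

\section{Achievability of the Bound: Dynamic Helper Selection}\label{sec:ach}

The difficulty lies in the unlimited number of rounds. Suppose that helpers are drawn at random. An adversary picks a large set of nodes that cannot recover the file and never erases them. Occasionally a newcomer has all its helpers in this set. The adversary then adds it to the set, which grows without gaining information and eventually has $k$ nodes. A good rule must limit this growth for all sets at once, by an amount that does not depend on time.

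The first subsection shows that such a limit suffices for a code to exist. The second treats the simple case of two helpers. The remaining subsections describe and analyze the rule behind Theorem~\ref{th:main}.

\subsection{Connecting flow-graph cuts to codes}

Each node will store $h$ field symbols, and each helper will send one. A rule for selecting helpers, together with a failure sequence, defines a flow-graph on all past and present nodes, with an edge from each helper to its newcomer.

\begin{defin}[closure]
For a set $P$ of nodes, $\cl(P)$ is the smallest set that contains $P$ and contains every newcomer having fewer than $h$ helpers outside the set.
\end{defin}

The next lemma is a form of the principle that cuts govern functional repair over a field that does not grow with time \cite{DGWWR,Wu}.

\begin{lem}\label{lem:code}
Let $1\le K\le k$. Suppose that a rule selects at most $r$ helpers per newcomer, and that for every failure sequence and every $P$ with $|P|<K$, the set $\cl(P)$ never contains $k$ live nodes. Then, over any field $\mathbb F_q$ with $q>2^{nh+r}$, there is a linear all-pattern LRC with $\alpha=h\log_2q$, $M=K\alpha$ and $\gamma\le r\alpha/h$.
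\end{lem}
\begin{proof}
Start with an $[nh,Kh]$ Reed--Solomon code, with $h$ symbols per node. Identify each symbol with its coding vector in $\mathbb F_q^{Kh}$, and each node with its symbols. We fix the coefficients for one newcomer at a time. The \emph{current} symbols are those in live nodes and the messages to the newcomer under consideration. There are at most $nh+r$ of them.

Each new symbol $y$, whether sent or stored, must be a combination of some set $U$ of current symbols. Choose it in the span of $U$, but outside the span of every set $Y$ of current symbols whose span does not contain $U$. This is possible because a vector space over $\mathbb F_q$ is not a union of fewer than $q$ proper subspaces. For every $Y$ we then have
\[
\rk(Y\cup\{y\})=\min\{\rk Y+1,\ \rk(Y\cup U)\}.
\]
Let $u$ be a newcomer with helper set $R$, and let $X$ be a set of other live nodes. Apply this identity to the stored symbols of $u$ and then to its messages, in reverse order of creation. The result is
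\begin{equation}\label{eq:rank}
\rk(X\cup\{u\})=\min\Bigl\{\rk X+h,\ \min_{R'\subseteq R}\bigl(\rk(X\cup R')+|R\setminus R'|\bigr)\Bigr\}.
\end{equation}

Let $\kappa(X)$ be the least size of a set $P$ with $X\subseteq\cl(P)$. We claim that $\rk X\ge h\min\{K,\kappa(X)\}$ for every set $X$ of live nodes. This holds initially, because $\kappa(X)\le|X|$. In \eqref{eq:rank}, terms with $|R\setminus R'|\ge h$ are at least $\rk X+h$ and can be dropped. For the other terms, $\kappa(X\cup\{u\})\le\kappa(X\cup R')$. Also, $\kappa(X\cup\{u\})\le\kappa(X)+1$. The claim follows by induction.

By hypothesis, any $k$ live nodes have $\kappa\ge K$, and hence full rank.
\end{proof}

\subsection{Spare labels, and codes with two helpers}

All our constructions use $N=2n$ \emph{labels}. Each node keeps one label for life, and live nodes have distinct labels. A newcomer need not inherit the label of the node that it replaces. In every round, at least $n$ labels will be \emph{ready}, meaning that suitable helpers for them have survived. If $m$ nodes fail, the survivors hold only $n-m$ labels. So the $m$ newcomers can take distinct ready labels that no survivor holds.

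\begin{prop}\label{prop:two}
There is an absolute constant $c>0$ such that, for every $\theta\in(0,1)$, all large $n$ and all $k\ge\theta n$, some linear all-pattern LRC over a large field has $r=2$ and $M/(n\alpha)\ge c\,\theta^4$.
\end{prop}
\begin{proof}
Give each label $t=\lceil20/\theta^2\rceil$ independent uniform pairs from $[N]^2$, and let $z_0=N/(10^4t^2)$. With positive probability both of the following hold.

(a) \emph{Every set of $k$ labels contains a pair of at least $n$ different labels.} A given label has no pair in a given set with probability at most $(1-\theta^2/4)^t\le e^{-5}$. So (a) fails with probability at most $2^N2^Ne^{-5n}<1/2$.

(b) \emph{In every set of $z$ labels with $1\le z\le z_0$, fewer than $2z/3$ members have a pair inside the set.} For a given $z$, this fails with probability at most
\[
\Bigl(\frac{eN}{z}\Bigr)^z\Bigl(\frac{3et}{2}\cdot\frac{z^2}{N^2}\Bigr)^{2z/3}\le\Bigl(\frac{334\,t^2z}{N}\Bigr)^{z/3}<3^{-z},
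\]
and these bounds sum to less than $1/2$.

Call a label ready if both labels in one of its pairs are held by survivors. A newcomer with this label uses those survivors as helpers. By (a), at least $n$ labels are ready.

Take $h=1$ and $K=\lfloor z_0/3\rfloor$. Let $0<|P|<K$, and suppose that $P$ carries $p$ distinct labels. List the other labels of $\cl(P)$ in order of first appearance. Each has a pair made of labels of $P$ and labels listed earlier. By (b) with $z=3p$, the list has fewer than $2p$ members. So $\cl(P)$ carries fewer than $3p\le z_0<k$ labels, and cannot contain $k$ live nodes. Since $\cl(\emptyset)=\emptyset$, Lemma~\ref{lem:code} applies.
\end{proof}

\subsection{The helper selection rule}

From now on we assume the hypotheses of Theorem~\ref{th:main}, and set
\[
A=10^5,\qquad \lambda=h+\ln\frac{rn}{k},\qquad s=\Bigl\lfloor \frac r2\Bigr\rfloor,\qquad b=\Bigl\lceil\frac{A\lambda k}{s}\Bigr\rceil,\qquad K=k-4b,\qquad \eta=\frac{8\lambda}{s}.
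\]
The hypotheses give
\begin{equation}\label{eq:par}
4b\le\frac{10^6\lambda k}{r}<k,\qquad s\ge4A\lambda,\qquad b\ge2s,\qquad \frac Nb\le\frac{e^\lambda}{A},\qquad r\le e^\lambda,\qquad\lambda\ge2 .
\end{equation}

The rounds are grouped into \emph{epochs}. A newcomer takes half of its helpers from a table that is renewed in each epoch. It takes the other half from recently enlisted nodes, which we call \emph{guards}. Each new table gives the adversary a new chance to enlarge a closure. The guards make sure that it can take real advantage of this in fewer than $r$ epochs.

Guards are selected through the following fixed family of sets.

\begin{lem}\label{lem:Q}
There are sets $Q(v)\subseteq[N]$, $v\in[N]$, such that the following hold for all $W\subseteq[N]$.
\begin{itemize}
\item[(Q1)] If $|W|\ge b$, then at least $n$ labels $v$ have $|Q(v)\cap W|\ge s$.
\item[(Q2)] If $|W|\le b/32$, then at most $\eta|W|$ labels $v$ have $|Q(v)\cap W|\ge s/2$.
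\end{itemize}
\end{lem}
\begin{proof}
Put each label in each $Q(v)$ independently with probability $2s/b$. By \eqref{eq:tail}, (Q1) fails with probability at most $2^N2^Ne^{-sn/4}<1/2$.

For (Q2), let $1\le z\le b/32$, $p=4ez/b<1/e$ and $g=\lfloor\eta z\rfloor+1$. If $|W|=z$, then $|Q(v)\cap W|\ge s/2$ with probability at most $p^{s/2}$. By \eqref{eq:par}, we have $eN/z\le e^\lambda/p\le p^{-2\lambda}$ and $1/\eta\le p^{-\lambda}$. Since $z<g/\eta$, the probability that (Q2) fails for some set of size $z$ is at most
\[
\binom Nz\binom Ng p^{sg/2}\le\Bigl[\Bigl(\frac{eN}{z}\Bigr)^{1/\eta}\frac{eN}{\eta z}\,p^{s/2}\Bigr]^g\le p^{(s/4-3\lambda)g}\le e^{-sg/8}\le e^{-\lambda z}.
\]
The sum over $z$ is less than $1/2$.
\end{proof}

The rule maintains a set of \emph{active} nodes, which is initially empty. A node that becomes active stays active until it fails. Let $S_0=\emptyset$. After the failures of a round, the rule proceeds as follows.

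\begin{enumerate}
\item Make arbitrary survivors active until exactly $k$ survivors are active.
\item Begin a new epoch if this is the first round, or if the current epoch is $\tau$ and at least $b$ nodes of $S_\tau$ have failed. When an epoch $\tau$ begins, let $S_\tau$ be the active set, and choose a \emph{table} of $s$-element sets $B(\tau,v)\subseteq S_\tau$, $v\in[N]$, according to Lemma~\ref{lem:table} below.
\item Let $\tau$ be the epoch now current; the round belongs to it. The \emph{guards} are the active nodes outside $S_{\tau-1}$. A label $v$ is ready if at least $s$ guards have labels in $Q(v)$. Give the newcomers distinct ready labels that no survivor holds.
\item The helpers of the newcomer with label $v$ are $s$ guards with labels in $Q(v)$, together with all survivors in $B(\tau,v)$.
\end{enumerate}

At most $k-b$ nodes of $S_{\tau-1}$ are live, so there are at least $b$ guards. By (Q1), step 3 can always be carried out. Each newcomer has at most $2s\le r$ helpers, all of them survivors.

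\subsection{Choosing the tables}

A table must spread its sets well, both by itself and jointly with earlier tables. We measure the joint property by multiplicative weights with a cap, a device used in smooth boosting \cite{BHK}.

An \emph{entry} is a pair $(\tau,v)$ of an epoch and a label. Given a finite set $\mathcal F$ of entries, start with weight $w(x)=1$ on every node $x$, and write $w(X)$ for the total weight of a set $X$. Process the entries $(\tau,v)$ of $\mathcal F$ in lexicographic order, each in three steps.
\begin{itemize}
\item \emph{Raise.} If $w(S_\tau)<b$, replace $w(x)$ by $\min\{1,e^tw(x)\}$ for all $x\in S_\tau$, where $t>0$ is chosen to make $w(S_\tau)=b$.
\item \emph{Test.} Call the entry \emph{poor} if $w(B(\tau,v))<\frac{s}{2k}\,w(S_\tau)$.
\item \emph{Halve.} Halve the weight of every node in $B(\tau,v)$.
\end{itemize}
Let $\poor(\mathcal F)$ be the number of poor entries. For a finite set $\mathcal T$ of epochs, define
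\[
\Phi(\mathcal T)=\sum_{\mathcal F\subseteq\mathcal T\times[N]}\exp\bigl(8\lambda\poor(\mathcal F)-2\lambda|\mathcal F|\bigr),
\]
so that $\Phi(\emptyset)=1$.

\begin{lem}\label{lem:table}
Whatever the history, the table of a new epoch $\tau$ can be chosen so that the following hold.
\begin{itemize}
\item[(T1)] For every $D\subseteq S_\tau$ with $|D|\ge b$, fewer than $b/256$ labels $v$ have $|B(\tau,v)\cap D|<\lambda$.
\item[(T2)] Let $\mathcal T$ be any set of fewer than $r$ earlier epochs, each of which has a newcomer that is still live. Then $\Phi(\mathcal T\cup\{\tau\})\le e^{8k/r^2}\,\Phi(\mathcal T)$.
\end{itemize}
\end{lem}
\begin{proof}
Choose the sets $B(\tau,v)$ independently and uniformly.

For (T1) we may assume $|D|=b$. The mean of $|B(\tau,v)\cap D|$ is $sb/k\ge A\lambda$. Let $g=\lceil b/256\rceil$. By \eqref{eq:tail} and \eqref{eq:par}, (T1) fails with probability at most
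\[
\binom kb\binom Ng e^{-A\lambda g/8}\le e^{\lambda b+\lambda g-A\lambda g/8}\le e^{-b}.
\]

For (T2), fix $\mathcal T$ and a set $\mathcal F\subseteq(\mathcal T\cup\{\tau\})\times[N]$. The entries of epoch $\tau$ come last, so they do not affect which earlier entries are poor. When one of them is tested, the weights depend only on preceding entries, lie in $[0,1]$, and satisfy $w(S_\tau)\ge b$. By \eqref{eq:tail}, it is poor with conditional probability at most $e^{-sb/(8k)}\le e^{-8\lambda}$. The conditional mean of its factor in the summand is thus at most $2e^{-2\lambda}$. Summing over $\mathcal F$ and using $e^{-\lambda}\le k/(rn)$, we get
\[
\mathbb E\,\Phi(\mathcal T\cup\{\tau\})\le(1+2e^{-2\lambda})^N\,\Phi(\mathcal T)\le e^{4k/r^2}\,\Phi(\mathcal T).
\]
By Markov's inequality, (T2) fails for this $\mathcal T$ with probability at most $e^{-4k/r^2}$.

However long the history is, at most $n$ epochs have a live newcomer. So there are at most $n^{2r}\le e^{2k/r^2}$ sets $\mathcal T$. The total failure probability is at most $e^{-b}+e^{-2k/r^2}<1$.
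\end{proof}

\begin{rem}
We know of no efficient test for (T1) and (T2). The proof shows, however, that an untested random table satisfies both with probability at least $1-2e^{-2k/r^2}$, even if the failures depend on all earlier tables.
\end{rem}

\subsection{Bounding the cuts and concluding the proof}

\begin{lem}\label{lem:cut}
Under the above rule, for every failure sequence and every $P$ with $|P|\le K$, at most $b$ nodes of $\cl(P)\setminus P$ are live at any time.
\end{lem}
\begin{proof}
Let $Z=\cl(P)$, and call the nodes of $Z\setminus P$ \emph{free}. A free node is a newcomer with fewer than $h\le\lambda$ helpers outside $Z$. Suppose that the lemma is false, and end the history with the first round after which more than $b$ free nodes are live. Then at most $b$ free nodes are live at the beginning of any epoch.

Let $D_\tau$ be the set of nodes of $S_\tau\setminus Z$ that do not fail in any round of epoch $\tau$. Fewer than $b$ nodes of $S_\tau$ fail in these rounds, and at most $b$ nodes of $S_\tau$ are free. Since $|P|\le k-4b$, we have
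\begin{equation}\label{eq:D}
|S_\tau\setminus(P\cup D_\tau)|\le2b,\qquad |D_\tau|\ge k-|P\cap S_\tau|-2b\ge|P\setminus S_\tau|+2b.
\end{equation}
Let $\Lambda_\tau$ be the set of labels of the free newcomers of epoch $\tau$. For such a newcomer with label $v$, every node of $B(\tau,v)\cap D_\tau$ is a helper outside $Z$. Hence
\begin{equation}\label{eq:few}
|B(\tau,v)\cap D_\tau|<\lambda\qquad\text{for all }v\in\Lambda_\tau ,
\end{equation}
and (T1) gives $|\Lambda_\tau|<b/256$.

\medskip\noindent\underline{Step {\it i) Free nodes need guards in $Z$.}}\\
A \emph{seed} of epoch $\tau$ is a node of $Z$ that is a guard in some round of the epoch, but is not a free newcomer of that epoch. Let $x_\tau$ be the number of seeds. Call the epoch \emph{light} if $x_\tau\le b/64$, and \emph{heavy} otherwise.

In a light epoch, let $W$ consist of $\Lambda_\tau$ and the labels of the seeds, so that $|W|\le b/32$. A free newcomer with label $v$ has at least $s-h\ge s/2$ of its $s$ selected guards in $Z$. These guards have distinct labels, all in $Q(v)\cap W$. By (Q2), $|\Lambda_\tau|\le\eta(x_\tau+|\Lambda_\tau|)$. In a heavy epoch, $|\Lambda_\tau|<b/256<x_\tau/4$. Since $\eta\le1/8$, we conclude that
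\begin{equation}\label{eq:Lambda}
|\Lambda_\tau|\le2\eta\,x_\tau\ \text{ in light epochs},\qquad |\Lambda_\tau|\le x_\tau/4\ \text{ in all epochs}.
\end{equation}

\noindent\underline{Step {\it ii) The total number of seeds is bounded.}}\\
For $\sigma\ge0$, let $P_\sigma=P\setminus(S_0\cup\dots\cup S_\sigma)$ and $X_\sigma=\sum_{\tau>\sigma}x_\tau$. We claim that
\begin{equation}\label{eq:X}
X_\sigma\le4(|P_\sigma|+b).
\end{equation}
An active node stays active until it fails. This has two consequences. First, a guard of epoch $\tau$ belongs to none of $S_0,\dots,S_{\tau-1}$. Second, it is not a guard in any epoch $\tau'\ge\tau+2$, since it would then belong to $S_{\tau'-1}$. So each node is a seed at most twice.

The seeds of the epochs after $\sigma$ are of three kinds.
\begin{itemize}
\item Nodes of $P$. These lie in $P_\sigma$.
\item Free nodes created in epoch $\sigma$ or earlier. These are all live when epoch $\sigma+1$ begins, so there are at most $b$ of them.
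\item Free nodes created in an epoch $\tau>\sigma$. These are seeds only in later epochs, so they are all live when epoch $\tau+1$ begins. They have distinct labels, so there are at most $|\Lambda_\tau|$ of them.
\end{itemize}
By \eqref{eq:Lambda}, $X_\sigma\le2(|P_\sigma|+b+X_\sigma/4)$, which is \eqref{eq:X}.

In particular, $X_0\le4k$. There are therefore at most $256k/b<r$ heavy epochs. If $\sigma$ is the $\ell$-th heavy epoch counted from the end, then $X_\sigma\ge(\ell-1)b/64$, and \eqref{eq:X} gives
\begin{equation}\label{eq:future}
|P_\sigma|\ge\frac{\ell b}{256}-2b .
\end{equation}

The free nodes that are live at the end have distinct labels. By \eqref{eq:Lambda}, at most $2\eta X_0\le64\lambda k/s<b/2$ of them come from light epochs. We can thus choose $f=\lceil b/2\rceil$ of them that come from heavy epochs. Let $\mathcal F$ be the set of their $f$ entries (epoch of creation, label), and let $\mathcal T$ be the set of their epochs.

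Every epoch of $\mathcal T$ has a newcomer that stays live to the end, and $|\mathcal T|<r$. Applying (T2) to these epochs in order gives $\Phi(\mathcal T)\le e^{8k/r}$. The summand of $\mathcal F$ is at most $\Phi(\mathcal T)$, so
\begin{equation}\label{eq:poor}
\poor(\mathcal F)\le\frac f4+\frac{k}{\lambda r}\le\frac f4+\frac bA .
\end{equation}

\noindent\underline{Step {\it iii) Few entries of $\mathcal F$ are not poor.}}\\
Run the weight process on $\mathcal F$. While the entries of an epoch $\sigma$ are being processed, consider
\[
\Psi=\sum_{x\in D_\sigma}\ln\frac1{w(x)}\ \ge0,\qquad\qquad y=w(P)+w\bigl(S_\sigma\setminus(P\cup D_\sigma)\bigr).
\]
Before the first epoch, put $\Psi=0$ and $y=|P|$.

We first track $\Psi$. By \eqref{eq:few}, each halving increases it by less than $\lambda$. Raising does not increase it. Neither does passing from $\sigma$ to the next epoch $\sigma'$ of $\mathcal T$, because a node of $D_{\sigma'}$ either belongs to $D_\sigma$ or still has weight $1$. So the total increase of $\Psi$ is at most $\lambda f\le\lambda b$. Hence $\Psi\le\lambda b$ throughout, and the total decrease of $\Psi$ is also at most $\lambda b$.

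The inequality $w\ge1+\ln w$ and \eqref{eq:D} give $w(D_\sigma)\ge|D_\sigma|-\Psi\ge w(P\setminus S_\sigma)-\lambda b$. So whenever an entry is tested,
\begin{equation}\label{eq:W}
w(S_\sigma)\ge\max\{b,\ y-\lambda b\}.
\end{equation}
Define the increasing concave function
\[
\phi(y)=\int_0^y\frac{dz}{\max\{b,\ z-\lambda b\}} .
\]
Initially $\phi(y)\le\phi(k)\le\lambda+1+\ln(k/b)\le3\lambda$. Afterwards $\phi(y)$ changes in three ways.

\emph{Halving.} This never increases $y$. If the entry $(\sigma,v)$ is not poor, then $w(B(\sigma,v))\ge\frac s{2k}w(S_\sigma)\ge2\lambda$. By \eqref{eq:few}, at least half of this weight lies outside $D_\sigma$, so $y$ falls by at least $\frac{s}{8k}w(S_\sigma)$. By concavity and \eqref{eq:W}, $\phi(y)$ falls by at least $s/(8k)$.

\emph{Raising.} Let the parameter $t$ grow continuously from $0$. During this time $w(S_\sigma)\le b$, so $y$ grows at rate at most $b$, and at most $b$ nodes of $S_\sigma$ have weight $1$. Since $|D_\sigma|\ge2b$, the quantity $\Psi$ falls at rate at least $b$. All raises together therefore increase $y$ by at most $\lambda b$, and $\phi(y)$ by at most $\lambda$.

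\emph{Entering an epoch $\sigma$.} Just before this, $y\ge w(P)$. Just after it, $y\le w(P)+2b$ by \eqref{eq:D}. The nodes of $P_\sigma$ still have weight $1$, so $w(P)\ge|P_\sigma|$. If $\sigma$ is the $\ell$-th heavy epoch from the end, then by \eqref{eq:future} the increase of $\phi(y)$ is at most
\[
\frac{2b}{\max\{b,\ |P_\sigma|-\lambda b\}}\le\frac{2}{\max\{1,\ \ell/256-2\lambda\}} .
\]
This is always at most $2$, and it is at most $1024/\ell$ when $\ell>1024\lambda$. The sum over $\ell<r$ is at most $2048\lambda+1024\ln r\le3072\lambda$.

Since $\phi(y)$ stays nonnegative, the three estimates give
\[
f-\poor(\mathcal F)\le\frac{8k}{s}\,(3+1+3072)\lambda\le\frac{24608}{A}\,b<\frac b4 .
\]
Together with \eqref{eq:poor}, this yields $3f/4<b/4+b/A$, which contradicts $f\ge b/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $|P|<K$, then by Lemma~\ref{lem:cut} the set $\cl(P)$ always has fewer than $K+b<k$ live nodes. Lemma~\ref{lem:code} gives a code with $M=(k-4b)\alpha$, and \eqref{eq:par} bounds $4b$ as required.
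\end{proof}

\begin{proof}[Proof of achievability in Corollary~\ref{cor:main}]
Take $h=\lceil\ln(1/\epsilon)\rceil$ and $r=\lceil3\cdot10^6h/\epsilon\rceil$. For small $\epsilon$ we have $\ln(r/\theta)\le2h$, and for large $n$ we have $k\ge r^3\ln n$. Theorem~\ref{th:main} then gives $M\ge(1-\epsilon)k\alpha$ with $\gamma/\alpha\le r/h\le4\cdot10^6/\epsilon$.
\end{proof}

\section{All-Pattern LRCs: An Explicit Construction}\label{sec:explicit}

We now prove Theorem~\ref{th:explicit}. The underlying code is an expander code of the kind studied in \cite{SS,RS}, and the estimates are the usual ones for such codes. The new point is how it is used: the code has $N=2n$ blocks, one per label, and only $n$ of them are stored at any time.

\subsection{Code construction}

Take a $\Delta$-regular bipartite multigraph with $N$ vertices on each side, whose biadjacency matrix has second singular value at most $2\sqrt\Delta$. Such graphs exist for all $N$ \cite{MSS}, and can be found deterministically in polynomial time \cite{Coh}. Let $X$ be a set of vertices on one side, and let $e(u,X)$ count the edges from a vertex $u$ on the other side into $X$. The singular value bound gives
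\begin{equation}\label{eq:mix}
\sum_u\Bigl(e(u,X)-\frac{\Delta|X|}{N}\Bigr)^2\le4\Delta|X|.
\end{equation}
Put $E=\epsilon\theta\Delta/4$ and $a=\lceil\theta\Delta/2-E\rceil$. The choice of $\Delta$ gives $16\Delta/E^2\le\epsilon$. If $|X|\le\epsilon k/4$, then $\Delta|X|/N\le E/2$, and \eqref{eq:mix} implies
\begin{equation}\label{eq:shrink}
|\{u: e(u,X)>E\}|\le\epsilon|X|.
\end{equation}

A codeword assigns to each edge a symbol from the field with $2^{\lceil\log_2\Delta\rceil}$ elements. At each right vertex, the $\Delta$ symbols must lie in a Reed--Solomon code of dimension $a$. At each left vertex, they must lie in a Reed--Solomon code of dimension $\Delta-\lfloor E\rfloor$. The left vertices are the labels, and a node with label $v$ stores the $\Delta$ symbols at $v$.

\subsection{Repairing lost nodes}

Let $W$ be the set of labels of any $k$ survivors. Call a right vertex $u$ \emph{bad} if $e(u,W)<a$. A bad vertex has $e(u,W)<\theta\Delta/2-E$, while $\Delta|W|/N=\theta\Delta/2$. By \eqref{eq:mix}, there are at most $4\Delta k/E^2\le\epsilon k/4$ bad vertices.

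Call a label ready if at most $E$ of its edges lead to bad vertices. By \eqref{eq:shrink}, more than $n$ labels are ready, so the newcomers can take distinct ready labels that no survivor holds.

For each edge to a vertex that is not bad, a newcomer downloads $a$ symbols at that vertex and interpolates. It fills in the at most $\lfloor E\rfloor$ remaining symbols using the code at its own vertex. It downloads at most $\Delta a\le\Delta^2$ symbols in total, so $r\le\Delta^2$ and $\gamma\le\Delta\alpha$.

\subsection{Distance and code rate}

Suppose that a nonzero codeword vanishes at a set $W$ of $k$ labels. Let $L$ and $R$ be the nonempty sets of left and right vertices that meet a nonzero symbol. Every vertex of $R$ is bad, so $|R|\le\epsilon k/4$. Both Reed--Solomon codes have distance greater than $E$. Applying \eqref{eq:shrink} twice gives $|L|\le\epsilon|R|$ and then $|R|\le\epsilon|L|$, which is impossible. Hence any $k$ live nodes determine the codeword.

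Counting constraints, the dimension of the code is at least
\[
N(a-\lfloor E\rfloor)\ge2n\Bigl(\frac{\theta\Delta}{2}-2E\Bigr)=(1-\epsilon)k\Delta .
\]
This completes the proof of Theorem~\ref{th:explicit}.

\begin{rem}
In this construction helpers send stored symbols without computing, and the rule needs no history beyond the current labels. Any $k$ survivors can serve a round, so the other survivors may be temporarily unreachable.
\end{rem}

\section{Conclusions}

We showed that, under functional repair, constant locality can extend to every failure pattern that a code corrects. For long codes of fixed relative distance and a small storage loss $\epsilon$, the optimal locality is $\Theta(\epsilon^{-1}\log(1/\epsilon))$, the optimal bandwidth is $\Theta(\alpha/\epsilon)$, and one linear code attains both.

Several questions remain open. The constant in Theorem~\ref{th:main} is large, and its field size is exponential in $n$. Its helpers read their entire content, so the number of bits read may exceed the optimum by a factor of order $\log(1/\epsilon)$. Finally, its rule assumes that all survivors can be contacted. We do not know whether the same locality is possible when an adversary can also hide nodes temporarily, as in the model of \cite{AW}.

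\end{document}
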